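# Locally minimax bootstrap estimation of the bias and mean squared error of a kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a bootstrap scheme for the bias $B_y$, variance $V_y$ and mean squared error $M_y$ of a univariate kernel density estimator at a point $y$. The kernel has order $s$ and polynomially decaying tails, and the density $f$ is Hölder of known order $s+p$. For each sample size and each such density, the $L_2$ errors of the three estimators are within a constant factor of a two-point lower bound that applies to all estimators. This holds at every bandwidth if the kernel is smooth (Gaussian, for instance), and on a specified range of bandwidths otherwise. Neither $f(y)>0$ nor $f^{(s)}(y)\ne0$ is required.

We evaluate the bound in several cases. When $f(y)f^{(s)}(y)\neq0$, the rate $n^{-2p/(2s+2p+1)}$ of Bose and Dutta for $M_y$ is optimal only for bandwidths of order between $n^{-1/(2s+1)}$ and $n^{-1/(2s+2p+1)}$, and we improve it elsewhere. For kernels of weighted bounded variation, we also treat all small bandwidths simultaneously. This costs only a constant for $B_y$ and $M_y$ when $f(y)>0$. At a zero of order at most $s$, it costs a factor $\log\log n$ in squared error for $B_y$, which cannot be avoided uniformly over nearby densities.

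**Keywords and Phrases:** Kernel density estimator, bias, MSE, bootstrap, local likelihood, local minimax risk.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on the real line, and let
$$K_n(y)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big)$$
be the kernel density estimator with bandwidth $h$ and a kernel $K$ of order $s$. Its bias $B_y$, variance $V_y$ and mean squared error $M_y$ depend on $f$ and have to be estimated.

Hall (1990) did this with small resamples, and Falk (1992) with the smooth bootstrap. Bose and Dutta (2009) resample from a second kernel estimate having its own kernel and bandwidth. For $f$ with $s+p$ bounded derivatives, they proved that their estimators satisfy
$$r_1=E\Big[\frac{B_y^*}{B_y}-1\Big]^2=O\big(n^{-2p/(2s+2p+1)}\big),\qquad r_3=E\Big[\frac{M_y^*}{M_y}-1\Big]^2=O\big(n^{-2p/(2s+2p+1)}\big).\tag{1.1}$$
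The first bound needs $f^{(s)}(y)\ne0$. The second needs $f(y)>0$, and also $f^{(s)}(y)\neq0$ unless $nh^{2s+1}\to0$, in which case $O$ becomes $o$. Their auxiliary kernel is a probability density, and integration by parts in their Assumption C(ii)(d) shows that this forces $p\le2$. They give no lower bound.

The rate in (1.1) is the minimax rate for $f^{(s)}(y)$ (Stone (1980)), so it is to be expected when $h$ has the optimal order and $f(y)f^{(s)}(y)\ne0$. That is also the setting of the work on local bandwidth selection by Hall (1993) and Hazelton (1999). However, an estimate of $M_y$ is used to compare bandwidths of all sizes, and at points where $f$ may be small.

In this paper we determine the attainable accuracy at each individual density, for any known $p>0$. We use a different bootstrap, which redraws the observations near $y$ from a fitted nonnegative polynomial. Under Assumptions A–C below, Theorems 1 and 2 show that it attains a two-point lower bound for $B_y$, $V_y$ and $M_y$, up to a constant and with no logarithmic loss. Theorems 3 and 4 turn the bound into explicit rates, which sharpen (1.1) and cover tail points and zeros of $f$. Theorem 5 concerns the whole curves $h\mapsto B_y$ and $h\mapsto M_y$.

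Our benchmark is the Hellinger modulus of Donoho and Liu (1991), taken at a single density as proposed by Cai and Low (2015). Compton and Valiant (2025) study when such a benchmark is attainable for location parameters. Patschkowski and Rohde (2016) obtained density-dependent rates for estimating $f$ itself, for Hölder order at most two. Local likelihood density estimation is due to Loader (1996) and Hjort and Jones (1996), and count-based balance equations for the window appear in Gaïffas (2005).

Section 2 defines the estimators, Section 3 states the results, Section 4 describes the computation, and Section 5 contains the proofs.

## 2 NOTATION AND ASSUMPTIONS

Put $K_h(x)=h^{-1}K((y-x)/h)$. For a density $g$, let
$$B_y(g)=\int K_hg-g(y),\qquad V_y(g)=\frac1n\Big[\int K_h^2g-\Big(\int K_hg\Big)^2\Big],\qquad M_y(g)=V_y(g)+B_y(g)^2 .$$
The argument is omitted when $g=f$. We write $F$ for the law of $X_1$ and $F_n$ for the empirical law. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is eventually bounded away from $0$ and $\infty$.

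Let $\beta=s+p$ with $p>0$, and let $\ell$ be the largest integer below $\beta$. Define
$$[u]=\sup_{x\ne x'}\frac{|u^{(\ell)}(x)-u^{(\ell)}(x')|}{|x-x'|^{\beta-\ell}},\qquad m(t)=t^\beta+\sum_{j=0}^{\ell}|f^{(j)}(y)|\,t^j .$$
The *local scale* $\lambda$ is the unique positive solution of $n\lambda^{2\beta+1}=m(\lambda)$.

**The bootstrap.** Let $I_t=[y-t,y+t]$, and let $N_t$ be the number of observations in $I_t$. Let $\mathcal P_t$ be the set of polynomials of degree at most $\ell$ that are nonnegative on $I_t$. Let $\hat P_t$ maximize
$$\Lambda_t(Q)=\sum_{X_i\in I_t}\log Q(X_i)-n\int_{I_t}Q$$
over $\mathcal P_t$, with ties broken by least $L_2(I_t)$ norm. A maximizer exists because $\Lambda_t$ is upper semicontinuous and tends to $-\infty$ at infinity. Comparing $\hat P_t$ with its multiples gives $\int_{I_t}\hat P_t=N_t/n$. Hence the measure $F_t^*$ that has density $\hat P_t$ on $I_t$ and equals $F_n$ elsewhere is a probability measure.

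We resample from $F^*=F^*_{\hat t}$, where
$$\hat t=\min\{t\in2^{\mathbb Z}:\ N_t+1\le n^2t^{2\beta+2}\}.$$
The estimators $B_y^*,V_y^*,M_y^*$ are the bias, variance and MSE of $K_n(y)$ under $F^*$, the target being $\hat P_{\hat t}(y)$. From now on $r_1$ and $r_3$ refer to these estimators. Note that $F^*$ does not depend on $K$ or $h$.

**The benchmark.** Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For a functional $T$, put
$$\mathcal N=\{g\text{ a density}:\ [g-f]\le1,\ nH^2(f,g)\le1/4\},\qquad \omega(T)=\omega_f(T)=\sup_{g\in\mathcal N}|T(g)-T(f)| .$$

**Assumption A.** (On the density.) $[f]\le L$.

**Assumption B.** (On the kernel.) $\int K=1$, $\int v^jK(v)dv=0$ for $1\le j<s$, and $\mu_s=\int v^sK(v)dv\ne0$, where $s\geq1$. Further, $\int|v|^\beta|K(v)|dv<\infty$ and $(1+|v|)^{\beta+1}K(v)$ is bounded.

**Assumption C.** (On the kernel or the bandwidth.) At least one of the following holds.

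(i) $K$ has $\ell+1$ derivatives, and $(1+|v|)^\beta K^{(j)}(v)$ is bounded for $j\le\ell+1$.

(ii) $m(h)\ge a_0h^\beta$.

(iii) $nh^{\beta+1}\le a_0$.

Here $a_0\ge2$ depends only on $\beta,L,K$, and is fixed in the proof of Lemma 6.

**Remark 1.** (i) Assumption A follows from that of Bose and Dutta. Assumption B adds to theirs the boundedness of $(1+|v|)^{\beta+1}K(v)$. This is automatic if $K$ is bounded and $|K|$ is monotone in both tails.

(ii) For the Gaussian kernel, Assumption C is no restriction. For any kernel it holds when $h\le\lambda$, since then $m(h)/h^\beta\ge nh^{\beta+1}$. It also holds for all small $h$ if $f^{(j)}(y)\ne0$ for some $0\le j\le\ell$, which covers the settings of (1.1).

## 3 MAIN RESULTS

In Theorems 1 and 2, $T$ is any one of $B_y,V_y,M_y$, and $T^*$ is its bootstrap estimator.

**Theorem 1.** *Suppose Assumptions A–C hold. There is a constant $C$, depending only on $\beta,L,K$, such that for every $n\ge1$,*
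$$E[T^*-T(f)]^2\le C\,\omega^2(T).$$
*In particular $r_1\le C\omega^2(B_y)/B_y^2$ and $r_3\le C\omega^2(M_y)/M_y^2$ whenever the denominators are nonzero.*

**Theorem 2.** *Suppose Assumptions A and B hold. Every estimator $\hat T$ satisfies*
$$\sup_{g\in\mathcal N}E_g[\hat T-T(g)]^2\ge\frac{\omega^2(T)}8,\qquad \sup_{g\in\mathcal N,\,T(g)\ne0}E_g\Big[\frac{\hat T}{T(g)}-1\Big]^2\ge\frac1{20}\min\Big\{1,\frac{\omega^2(T)}{T(f)^2}\Big\},$$
*the second provided $T(f)\neq0$. Moreover, $\omega_g(T)\le C\omega_f(T)$ for all $g\in\mathcal N$, with $C$ an absolute constant.*

**Remark 2.** An estimator that is much better than $\omega(T)$ at $f$ must therefore have error of order at least $\omega(T)$ at a neighbour $g$, although $g$ is no harder than $f$. This is the sense in which we call a rate optimal. Under C(i), Theorem 1 applies throughout $\mathcal N$. Then $T^*$ is minimax up to a constant on every such neighbourhood, for all $h>0$ at once.

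The next two theorems evaluate $\omega$.

**Theorem 3.** *Suppose Assumptions A and B hold with $\beta,L,K$ fixed, and let $f,y,h$ depend on $n$. Put $\lambda_0=(f(y)/n)^{1/(2\beta+1)}$. Suppose that $n^{\beta/(\beta+1)}f(y)\to\infty$ and $m(\max(h,\lambda_0))=O(f(y))$. Then $\lambda\asymp\lambda_0$ and, with $\delta=\lambda^\beta\min(1,h/\lambda)^s$,*
$$\omega(B_y)\asymp\delta,\qquad \omega(M_y)\asymp\frac{\lambda^\beta}{nh}+|B_y|\,\delta+\delta^2 .$$

**Corollary 1.** *Suppose Assumptions A and B hold, $f$ and $y$ are fixed, $f(y)>0$ and $h\to0$. Put $\eta=n^{-1/(2s+2p+1)}$ and $w=nh^{2s+1}$.*

*(i) If $f^{(s)}(y)\ne0$, then $r_1$ and $r_3$ are at most of the following orders, and each order is optimal.*

| Range of $h$ | $r_1$ | $r_3$ |
|---|---|---|
| $w\le\eta^s$ | $\eta^{2p}$ | $\eta^{2s+2p}$ |
| $\eta^s\le w\le1$ | $\eta^{2p}$ | $w^2\eta^{2p}$ |
| $w\ge1,\ h\le\eta$ | $\eta^{2p}$ | $\eta^{2p}$ |
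| $h\ge\eta$ | $\eta^{2p}(\eta/h)^{2s}$ | $\eta^{2p}(\eta/h)^{2s}$ |

*(ii) Whatever the value of $f^{(s)}(y)$, we have $r_3=O(\eta^{2s+2p}+w\eta^{2p})$ for $h\le\eta$.*

**Remark 3.** (i) The rate in (1.1) is $\eta^{2p}$. For $r_3$ it is optimal only in the third row. Part (ii) gives this rate for $w=O(1)$ without assuming $f^{(s)}(y)\ne0$.

(ii) Theorem 3 covers tail points. Let $f$ be a finite normal mixture, let $f(y)=n^{-a}$ with $0<a<\beta/(\beta+1)$, and let $h^\beta=O(f(y))$. Then $|f^{(j)}(y)|=O((\log n)^{j/2}f(y))$, so the hypotheses hold, and $\lambda\asymp n^{-(1+a)/(2\beta+1)}$.

(iii) A fixed $h$ may give $B_y=0$ (Sain and Scott (1996)), which produces a deep minimum of $M_y$. If $f(y)>0$, then $M_y=O(1/n)$ there, while $\omega(M_y)\asymp n^{-2\beta/(2\beta+1)}$. So no estimator of the depth of this minimum is ratio consistent uniformly on $\mathcal N$.

We call $y$ a *zero of order $k$* if $f^{(k)}(y)\neq0$ and $f^{(j)}(y)=0$ for $0\le j<k$, where $k\ge2$.

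**Theorem 4.** *Suppose Assumptions A and B hold, $f$ is fixed, $y$ is a fixed zero of order $k\le s$, and $h\to0$. Then $\lambda\asymp n^{-1/(2\beta+1-k)}$, and the following hold.*

*(i) $\omega^2(B_y)\asymp h^{2s}/\{n\max(h,\lambda)^{2s+1-k}\}$.*

*(ii) If $s=k=2$, $K$ is symmetric and $nh^3\ge1$, then*
$$\frac{\omega^2(M_y)}{M_y^2}\asymp(nh^3)^{-10/3}+\frac1{n\max(h,\lambda)^3}.$$

**Remark 4.** If also $f^{(s)}(y)\ne0$, Theorems 1 and 4(i) give $r_1=O(n^{-2p/(2s+2p+1-k)})$, which is faster than (1.1) by a power of $n$. In case (ii), the bootstrap is ratio consistent when $nh^3\to\infty$. When $h\asymp n^{-1/3}$, no estimator is ratio consistent uniformly on $\mathcal N$.

**The whole curve.** Write $\omega_h$ for the modulus at $f$ with bandwidth $h$. For an estimator $\hat T$ of the curve $h\mapsto T(g;h)$, put
$$\mathcal D(\hat T,g)=\sup_{0<h\le h_0}|\hat T(h)-T(g;h)|/\omega_h(T).$$

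**Theorem 5.** *Suppose Assumptions A and B hold and $\int(1+|v|)^{\beta+1}|dK(v)|<\infty$. Let $f$ and $y$ be fixed, and let $h_0>0$ be small enough.*

*(i) If $f(y)>0$, then $E\mathcal D^2(B_y^*,f)$ and $E\mathcal D^2(M_y^*,f)$ are $O(1)$.*

*(ii) If $y$ is a zero of order $k\le s$, then $E\mathcal D^2(B_y^*,f)=O(\log\log n)$. Conversely, there is $c>0$ such that, for large $n$, every estimator $\hat B$ has $E_g\mathcal D^2(\hat B,g)\ge c\log\log n$ for some density $g$ with $[g-f]\le1$ and $nH^2(f,g)\le\log\log n$.*

## 4 IMPLEMENTING THE BOOTSTRAP

The fit $\hat P_{\hat t}$ solves one concave maximization in $\ell+1$ variables, and it serves for all $K$ and $h$. No Monte Carlo step is needed. With
$$S_j=\int_{I_{\hat t}}K_h^j\hat P_{\hat t}+\frac1n\sum_{X_i\notin I_{\hat t}}K_h^j(X_i),\qquad j=1,2,$$
we have $B_y^*=S_1-\hat P_{\hat t}(y)$, $V_y^*=(S_2-S_1^2)/n$ and $M_y^*=V_y^*+(B_y^*)^2$. As in Bose and Dutta (2009), $\beta$ is taken as known. We have not optimized the constants, and we report no simulations.

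## 5 PROOF OF THEOREMS

Take $y=0$ and replace $K(v)$ by $K(-v)$. Write $G_h(x)=h^{-1}G(x/h)$ for any $G$, and drop the subscript $y$. Until the end of the proof of Theorem 2, the positive constants $c,C$ depend only on $\beta,L,K$.

We write $\|u\|$ for the essential supremum of $|u|$, and $\|u\|_t$ for its supremum on $I_t$. Let $H_t$ be $H$ with the integral restricted to $I_t$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$. Put $\chi_t=\chi(\cdot/t)$.

Let $q(t)=nt^{2\beta+1}/m(t)$ and $\theta=\theta(t)=\max(q(t),1/q(t))$, so that $q(\lambda)=1$. Since $m(t)$ and $t^\beta/m(t)$ are nondecreasing, for $t'\ge t$,
$$(t'/t)^{\beta+1}\le\frac{q(t')}{q(t)}\le(t'/t)^{2\beta+1},\qquad q(t)\le nt^{\beta+1},\qquad \frac{t\,m(t)}n=\frac{t^{2\beta+2}}{q(t)}.\tag{5.1}$$

Let $f+u\ge0$. The quantity $H^2=H^2(f,f+u)$ is convex in $u$ and is at most $\int\min(|u|,u^2/f)$. Also $|u|\le z^2+2|z|\sqrt f$ with $z=\sqrt{f+u}-\sqrt f$, so that
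$$\int|\phi u|\le\|\phi\|H^2+2H\Big(\int\phi^2f\Big)^{1/2}.\tag{5.2}$$
The same holds on $I_t$ with $H_t$.

**Lemma 1.** *Let $[u]<\infty$ and $t>0$.*

*(i) For any interval $J\subset I_{2t}$ of length $t$, $\ \sum_{j\le\ell}t^j\|u^{(j)}\|_t\le C(t^{-1}\int_J|u|+t^\beta[u])$.*

*(ii) If $(1+|v|)^\beta|\psi^{(j)}(v)|\le1$ for $0\le j\le\ell+1$, then $[u\psi(\cdot/t)]\le C(t^{-\beta}\|u\|_t+[u])$.*

*(iii) $\|f\|\le C$ and $f(tv)\le Cm(t)(1+|v|)^\beta$. Also, $m(t)$ is within constant factors of both $t^\beta+\|f\|_t$ and $t^\beta+F(I_t)/t$.*

*(iv) If $Z\ge1$, $[u]\le Z$, $f+u\ge0$ on $I_t$ and $nH_t^2(f,f+u)\le Z$, then $\sum_{j\le\ell}t^j\|u^{(j)}\|_t\le CZ\theta t^\beta$.*

**Proof.** By scaling, take $t=1$ in (i) and (ii). The Taylor remainder $R$ of degree $\ell$ satisfies $|R^{(j)}(x)|\le[u]|x|^{\beta-j}$. Equivalence of norms on polynomials of degree at most $\ell$ then gives (i). It also gives $|u^{(j)}(x)|\le C(\|u\|_1+[u])(1+|x|)^\beta$, and (ii) follows by Leibniz's rule. Part (iii) follows from Taylor's formula and from (i), which for $\|f\|\le C$ is applied around every point with $t=1$. Finally, (5.2) and (5.1) give $\int_{I_t}|u|\le CZ(1/n+\sqrt{tm(t)/n})\le CZ\theta t^{\beta+1}$, and (i) gives (iv). □

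The next lemma approximates $f$ in relative error, however its zeros are placed.

**Lemma 2.** *For each $t$ there is a nonzero $P\in\mathcal P_t$ with $f\le P$ on $I_t$ and $n\int_{I_t}(P-f)^2/P\le Cq(t)$.*

**Proof.** It suffices to find $P$ with $\|P\|_t\le Cm(t)$ and $0\le P-f\le Ct^\beta P/m(t)$ on $I_t$. Put $\phi(x)=t^{-\beta}f(tx)$ and $a=\|\phi\|_1$, so that $m(t)/t^\beta$ is comparable to $1+a$. Let $a_1=4^{\ell+1}(L+1)$. If $a\le a_1$, take $P=a_1t^\beta$.

Suppose $a>a_1$. Fix $b\ne0$ with $|b-\phi^{(\ell)}(0)/\ell!|\le1$. For $-1\le x_1\le\dots\le x_\ell\le1$, let $W(x)=\prod_j(x-x_j)$. Let $Q$ be $bW$ plus the Hermite interpolant of $\phi$ of degree less than $\ell$ at these nodes. The interpolation error is $\phi^{(\ell)}(\xi)W(x)/\ell!$ for some $|\xi|\le1$. Therefore
$$|\phi-Q|\le(L+1)|W|\quad\text{on }[-1,1],\qquad \|Q\|_1\ge a/2 .$$

The polynomial $Q$ depends continuously on the nodes and has the fixed leading coefficient $b$. Send the nodes to the ordered list of the points of $[-1,1]$ nearest to the complex roots $z_1,\dots,z_\ell$ of $Q$. This is a continuous map of a simplex into itself, so it has a fixed point by Brouwer's theorem. Use these nodes, and number the roots so that $x_j$ is nearest to $z_j$.

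For $|x|\le1$, both $|x-x_j|$ and $d_j=|z_j-x_j|$ are at most $|x-z_j|$. Hence
$$|x-x_j|\max_{|x'|\le1}|x'-z_j|\le|x-x_j|(2+d_j)\le4|x-z_j| .$$
Multiplying over $j$ gives $\|Q\|_1|W(x)|\le4^\ell|Q(x)|$. Thus $|\phi-Q|\le\epsilon|Q|$ with $\epsilon=a_1/(2a)\le1/2$. Since $\phi\ge0$, this forces $Q\ge0$ on $[-1,1]$. Take $P(x)=(1+\epsilon)t^\beta Q(x/t)$. □

Let $\nu(g)=n\int g\,d(F_n-F)$, and let $\varepsilon_i$ be independent random signs. We use two known inequalities for separable classes of functions. First, if $|g|\le1$ and $n\int g^2f\le r^2$ on the class, then $\Sigma=\sup_g|\nu(g)|$ satisfies
$$\Pr\{\Sigma>2E\Sigma+C(r\sqrt x+x)\}\le e^{-x},\qquad x>0.\tag{5.3}$$
This is Talagrand's inequality; see Bousquet (2002). Second, if $\varphi(0)=0$ and $\varphi$ has Lipschitz constant $2$, then
$$E\sup_z|\nu(\varphi\circ z)|\le8E\sup_z\Big|\sum_i\varepsilon_iz(X_i)\Big|.\tag{5.4}$$
This follows from symmetrization and Theorem 4.12 of Ledoux and Talagrand (1991).

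**Lemma 3.** *Put $Z_t=1+L+nH_t^2(f,\hat P_t)$. Then $\|Z_t\|_{L_8}\le C\theta$.*

**Proof.** All integrals are over $I_t$. With $P$ from Lemma 2 and $Q\in\mathcal P_t$, put
$$g_Q=\frac{Q-P}{Q+P}1_{I_t},\qquad D^2(Q)=n\int\frac{(Q-P)^2}{Q+P}.$$
Then $|g_Q|\le1$ and $n\int g_Q^2f\le n\int g_Q^2P\le D^2(Q)$. Let $r^2\ge C_1\theta$, where $C_1$ is large.

Suppose $D(\hat P_t)>r$, and choose $Q$ on the segment from $P$ to $\hat P_t$ with $D(Q)=r$. We use the midpoint device for convex models (van de Geer (2000)). By concavity, $\Lambda_t$ is nondecreasing along the segment. Differentiating it at $(P+Q)/2$ gives
$$\sum_ig_Q(X_i)\ge\frac n2\int(Q-P)=n\int g_QP+\frac{r^2}2 .$$
By the Cauchy–Schwarz inequality and Lemma 2, $\nu(g_Q)\ge r^2/2-r\sqrt{Cq(t)}\ge r^2/4$. So $\Sigma\ge r^2/4$, where $\Sigma$ is the supremum of $|\nu(g_Q)|$ over the compact set $\mathcal Q=\{Q\in\mathcal P_t:D(Q)\le r\}$.

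To bound $E\Sigma$, choose $Q_0,\dots,Q_\ell\in\mathcal Q$ maximizing the absolute determinant of the coefficients of the $Q_j-P$. This determinant is nonzero, because $\mathcal Q$ contains $P+\epsilon(1+(x/t)^j)$ for $0\le j\le\ell$ and small $\epsilon>0$. Put $z_j=(Q_j-P)/P\ge-1$. By Cramer's rule, every $Q\in\mathcal Q$ has
$$g_Q=\varphi\Big(\sum_j\alpha_jz_j\Big)\ \text{ on }I_t,\qquad|\alpha_j|\le1,\qquad\varphi(z)=\frac z{2+z}.$$
The function $\varphi$ has Lipschitz constant $2$ on $[-1,\infty)$.

Let $\Omega=\{x\in I_t:\max_jz_j(x)\le r\}$. From $n\int Pz_j^2/(2+z_j)\le r^2$ and $f\le P$ we get
$$nF(I_t\setminus\Omega)\le3(\ell+1)r,\qquad n\int_\Omega z_j^2f\le3r^3 .$$
Using $|g_Q|\le1$ off $\Omega$ and (5.4) on $\Omega$, we obtain $E\Sigma\le Cr^{3/2}$. Now (5.3) with $x=cr^2$ gives $\Pr\{D(\hat P_t)>r\}\le e^{-cr^2}$. The lemma follows, since $nH_t^2(f,\hat P_t)\le2D^2(\hat P_t)+Cq(t)$. □

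**Lemma 4.** *If random variables $Y_t$, $t\in2^{\mathbb Z}$, satisfy $\|Y_t\|_{L_8}\le\theta(t)^3$, then $\|Y_{\hat t}\|_{L_4}\le C$.*

**Proof.** We show that $\Pr(\hat t=t)\le Ce^{-c\theta}$, for which we may assume $\theta$ large. Put $x_t=n^2t^{2\beta+2}$. By Lemma 1(iii), $EN_t+\sqrt{x_t}$ is comparable to $x_t/q(t)$.

If $q(t)=1/\theta$, then $\hat t=t$ requires $x_t\ge1$ and $N_t\le x_t$, whereas $EN_t\ge c\theta x_t$. If $q(t)=\theta$, then $x_t\ge\theta^2$, and $\hat t=t$ requires $N_{t/2}>x_{t/2}-1\ge cx_t$, whereas $EN_{t/2}\le Cx_t/\theta$. In both cases Chernoff's bound for the binomial law gives the claim.

Therefore $EY_{\hat t}^4\le\sum_t\theta^{12}\Pr(\hat t=t)^{1/2}\le C$, because $q(2t)\ge2q(t)$. □

Until the proof of Theorem 1 we consider linear functionals
$$T(u)=a\,u(0)+\int G_hu,\qquad a\in\mathbb R,\quad G\in\operatorname{span}\{K,K^2\}.\tag{5.5}$$
By Assumption B and finite dimensionality,
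$$|G(v)|\le C\|G\|(1+|v|)^{-\beta-1}\ \text{ a.e.},\qquad\int G^2(v)(1+|v|)^{2\beta+1}dv\le C\|G\|^2 .$$

Choose a constant $d=d(\beta,L)>0$ with $F(I_d)\le1/2$, and put $f_0=(1-\chi_d)f/\int(1-\chi_d)f$. Then $f_0\le2f$, $[f_0]\le C$, and $f_0=0$ on $I_{d/2}$. Define
$$\gamma=\int G_hf_0,\qquad\kappa=G_h-\gamma,\qquad T_0(u)=a\,u(0)+\int\kappa u .$$
For $Z\ge1$, call $u$ *$Z$-admissible* if $f+u\ge0$, $[u]\le Z$ and $nH^2(f,f+u)\le Z$.

**Lemma 5.** *If $u$ is $Z$-admissible, then $f+(c/Z)(u-f_0\int u)\in\mathcal N$. Consequently $|T_0(u)|\le CZ\omega(T)$.*

**Proof.** Put $\epsilon=c/Z$ and $\bar u=\int u$. By (5.2), $|\bar u|\le3Z/\sqrt n$. The stated function has integral one and is the average of $f+2\epsilon u$ and $f-2\epsilon\bar uf_0$. For small $c$ both of these are nonnegative. Their squared Hellinger distances from $f$ are at most $2c/n$ and $144c^2/n$. Also $\epsilon[u-\bar uf_0]\le Cc$. Finally, $T(u-\bar uf_0)=T_0(u)$. □

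The next lemma controls the part of $T$ away from the origin. Put $\kappa_t=(1-\chi_t)\kappa$ and
$$\sigma_t=\Big(\frac1n\int\kappa_t^2f\Big)^{1/2}+\frac{\|\kappa_t\|}n,\qquad\rho(h)=\min\Big\{h^\beta,\sqrt{\frac{m(h)}{nh}}\Big\}.$$
The first term in the minimum is the smaller exactly when $h\le\lambda$.

**Lemma 6.** *(i) $\sigma_t\le C\theta\|G\|\rho(h)$ and $|\gamma|/\sqrt n\le C\|G\|\rho(h)$.*

*(ii) Under C(ii) or C(iii), $\|G\|\rho(h)\le C\omega(T)$.*

*(iii) Under Assumption C, $\sigma_t\le C\theta\,\omega(T)$.*

**Proof.** (i) For $|x|\ge t/2$ we have $f(x)\le Cm(|x|)\le C\theta n|x|^{2\beta+1}$. Hence
$$\frac1n\int_{|x|\ge t/2}G_h^2f\le C\theta\|G\|^2h^{2\beta}.$$
On the same set, $|G_h|/n\le C\|G\|h^\beta/(nt^{\beta+1})\le C\theta\|G\|h^\beta$. Also $|\gamma|\le C\|G\|h^\beta$, since $f_0$ vanishes on $I_{d/2}$. This settles the case $h\le\lambda$.

For $h>\lambda$, use $\gamma^2\le2\int G_h^2f\le C\|G\|^2m(h)/h$, together with $\|\kappa\|\le2\|G\|/h$ and $1/(nh)\le\rho(h)$.

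(ii) Put $\Gamma=G-h\gamma$. Since $G$ vanishes at infinity, $\|\Gamma\|\ge\|G\|/2$. If $u(0)=0$, then $T_0(u)=\int\Gamma(v)u(hv)dv$.

Consider pairs $(\Gamma_1,Q)$, where $\Gamma_1\in\operatorname{span}\{1,K,K^2\}$ has $\|\Gamma_1\|=1$, and $Q$ is a polynomial of degree at most $\ell$ with $\sum_j|Q^{(j)}(0)|=1$. The product $\Gamma_1Q$ is not a null function. So $\int\Gamma_1Q\psi\ne0$ for some smooth $\psi$ with values in $[0,1]$ and compact support avoiding $0$. The set of pairs is compact. Hence there are a finite family $\Psi$ of such $\psi$ and a constant $c_0>0$ with $\max_{\psi\in\Psi}|\int\Gamma_1Q\psi|\ge c_0$ for all pairs.

For $\psi\in\Psi$, the function $\min\{h^\beta,1/(nh)\}\psi(\cdot/h)$ is $C$-admissible. Taking $Q=1$, Lemma 5 gives, for every $h$,
$$\|G\|\min\{h^\beta,1/(nh)\}\le C\omega(T).\tag{5.6}$$
This proves (ii) under C(iii).

Under C(ii), Taylor's formula gives $f(hv)=(m(h)-h^\beta)Q(v)+O(h^\beta|v|^\beta)$, with $Q$ normalized as above. Take $u=\rho(h)f\psi(\cdot/h)/m(h)\ge0$. By Lemma 1,
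$$[u]\le C\rho(h)/h^\beta\le C,\qquad nH^2(f,f+u)\le Cnh\rho^2(h)/m(h)\le C .$$
For a suitable $\psi\in\Psi$ we have $|T_0(u)|\ge\rho(h)\|\Gamma\|(c_0/2-C/a_0)$. Fix $a_0\geq2$ so large that the last factor is at least $c_0/4$, and apply Lemma 5.

(iii) By (i) and (ii), we may assume that C(i) holds, $m(h)<a_0h^\beta$ and $nh^{\beta+1}>a_0$. Then (5.6) gives $\|\kappa_t\|/n\le2\|G\|/(nh)\le C\omega(T)$. It remains to bound $\bar\sigma=(n^{-1}\int\kappa_t^2f)^{1/2}$, and we may assume $\bar\sigma>\|G\|/(nh)$.

Put $\epsilon=1/(2n\bar\sigma)$, $\phi=\epsilon\kappa f$ and $u=(1-\chi_t)\phi$. Then $|\epsilon\kappa|\le1$, so $f+u\ge0$. Also $nH^2(f,f+u)\le n^2\epsilon^2\bar\sigma^2=1/4$.

Lemma 1(ii) at scale $h$ gives $[\phi]\le C\epsilon\|G\|/h\le C$. Since $\kappa_t=\kappa$ on $[t,2t]$, the Cauchy–Schwarz inequality gives
$$\int_t^{2t}|\phi|\le\tfrac12\sqrt{F(I_{2t})/n}\le C\theta t^{\beta+1}.$$
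By Lemma 1(i), $\|\phi\|_t\le C\theta t^\beta$, and then $[u]\le C\theta$ by Lemma 1(ii). So $u$ is $C\theta$-admissible. As $T_0(u)\ge\epsilon\int\kappa_t^2f=\bar\sigma/2$, Lemma 5 completes the proof. □

**Proof of Theorem 1.** First let $T$ be as in (5.5), and put $T(F_t^*)=a\hat P_t(0)+\int G_hdF_t^*$. Since $F_t^*$ and $F$ have equal mass,
$$T(F_t^*)-T(f)=T_0\big(\chi_t(\hat P_t-f)\big)+\int_{I_t}\kappa_t(\hat P_t-f)+U_t,\qquad U_t=\int_{I_t^c}\kappa\,d(F_n-F).$$
The function $f+\chi_t(\hat P_t-f)$ lies between $f$ and $\hat P_t$ on $I_t$ and equals $f$ elsewhere. Also $[\hat P_t-f]\le L$. By Lemma 1(iv) and (ii), $\chi_t(\hat P_t-f)$ is therefore $C\theta Z_t$-admissible. Applying Lemma 5 to the first term and (5.2) to the second,
$$|T(F_t^*)-T(f)|\le C\theta Z_t\,\omega(T)+2Z_t\sigma_t+|U_t| .\tag{5.7}$$
Bernstein's inequality gives $\|U_t\|_{L_8}\le C\sigma_t$. Lemmas 3, 6(iii) and 4 now yield
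$$\|T(F^*)-T(f)\|_{L_4}\le C\omega(T).\tag{5.8}$$
This proves the theorem for $B$.

Now let $T$ be $V$ or $M$, and put $S(u)=\int K_hu$. Then
$$T(f+u)-T(f)=T_1(u)+T_2(u)T_3(u),$$
with $T_1,T_2,T_3$ of the form (5.5). For $V$, take $T_1(u)=n^{-1}\{\int K_h^2u-2S(f)S(u)\}$ and $T_2=-T_3=S/\sqrt n$. For $M$, add $2B(f)B(u)$ to this $T_1$, and take $T_2,T_3=B\pm S/\sqrt n$. The same identity holds with $F^*-F$ in place of $u$. By (5.8) and the Cauchy–Schwarz inequality, it is enough to show that
$$\omega(T_1)+\omega(T_2)\omega(T_3)\le C\omega(T).\tag{5.9}$$

The set $\mathcal N-f$ is convex and contains $0$. Evaluating the identity at $u$ and $u/2$ shows that, on this set,
$$|T_1(u)|\le5\omega(T),\qquad|T_2(u)T_3(u)|\le6\omega(T).\tag{5.10}$$
An affine function on $[0,1]$ is smaller in modulus than one eighth of its maximum modulus on a set of length at most $2/7$. So on the segment joining any $u,u'\in\mathcal N-f$ there is a point at which $|T_2|\ge|T_2(u)|/8$ and $|T_3|\ge|T_3(u')|/8$. Hence $\omega(T_2)\omega(T_3)\le384\,\omega(T)$, and (5.9) follows. □

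**Proof of Theorem 2.** We use Le Cam's two-point argument. For $g\in\mathcal N$, the two laws of the sample are at total variation distance at most $\sqrt nH(f,g)\le1/2$. So the sum of the two risks is at least half the minimum of the sum of the two losses.

With $\Delta=T(g)-T(f)$, that minimum is $\Delta^2/2$ for squared error. For relative error it is
$$\frac{\Delta^2}{T(f)^2+T(g)^2}\ge\frac15\min\Big\{1,\frac{\Delta^2}{T(f)^2}\Big\}.$$
Take the supremum over $g$. Excluding $T(g)=0$ does not change it, because $T$ is a nonzero polynomial on each segment starting at $f$.

Finally, if $g_1$ belongs to the neighbourhood of $g$, then $f+(g_1-f)/4\in\mathcal N$ by the triangle inequality and convexity. So (5.10) gives $|T(g_1)-T(f)|\le116\,\omega_f(T)$, and the last assertion follows. □

From here on, constants may also depend on the fixed quantities in the hypotheses. We record some bounds for $g=f+u\in\mathcal N$ and $G\in\{K,K^2\}$. Lemma 1(iv) with $t=\lambda$ gives $|u^{(j)}(0)|\le C\lambda^{\beta-j}$. Using Taylor's formula for $h\le\lambda$ and (5.2) for $h>\lambda$, we get
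$$\begin{aligned}\omega(B)&\le Ch^s\lambda^p,&\Big|\int G_hu\Big|&\le C\lambda^\beta&&(h\le\lambda),\\ \omega(B)&\le C(\lambda^\beta+\rho(h)),&\Big|\int G_hu\Big|&\le C\rho(h)&&(h>\lambda).\end{aligned}\tag{5.11}$$
Further,
$$V(g)-V(f)=\frac1{nh}\int(K^2)_hu-\frac1nS(u)\{S(f)+S(g)\},\tag{5.12}$$
where $|S(f)|$ and $|S(g)|$ are at most $C\min(1,1/h)$. The argument for (5.9), applied to $B^2$, gives
$$\omega(B^2)\asymp|B|\omega(B)+\omega^2(B),\qquad|\omega(M)-\omega(B^2)|\le\omega(V),\tag{5.13}$$
where the second relation is the triangle inequality.

**Proof of Theorem 3.** We have $q(\lambda_0)=f(0)/m(\lambda_0)\asymp1$. Hence $\lambda\asymp\lambda_0$ and $n\lambda^{\beta+1}\asymp f(0)/\lambda^\beta\to\infty$. For $h>\lambda$, $\rho(h)\asymp\lambda^\beta(\lambda/h)^{1/2}$. Put $\Delta_1=\lambda^\beta/(nh)$. By (5.11) and (5.12), $\omega(B)\le C\delta$ and $\omega(V)\le C\Delta_1$.

Since $\|f'\|_\lambda\le Cf(0)/\lambda$, we have $f\ge f(0)/2$ on $I_\tau$ for some $\tau\asymp\lambda$. Let $\psi$ be a fixed smooth function supported in $(-1,1)$ with $\int\psi=0$. Then $u=c\tau^\beta\psi(\cdot/\tau)$ belongs to $\mathcal N-f$ for small $c$ and large $n$. Moreover,
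$$B(u)=c\tau^\beta b(h/\tau),\qquad b(z)=\int K(v)\psi(zv)dv-\psi(0).$$
Choose $\psi$ with $\psi(0)\psi^{(s)}(0)\ne0$. Then $b(z)\sim\mu_s\psi^{(s)}(0)z^s/s!$ as $z\to0$, and $b(z)\to-\psi(0)$ as $z\to\infty$. So $|b(z)|\ge c\min(1,z)^s$ outside some interval $[z_1,z_2]\subset(0,\infty)$. If $h/\tau$ lies in this interval, replace $\tau$ by $\tau z_1/(2z_2)$. This proves $\omega(B)\asymp\delta$.

Put $\Delta_2=|B|\delta+\delta^2$. By (5.13),
$$c\Delta_2-C\Delta_1\le\omega(M)\le C(\Delta_1+\Delta_2).$$
Suppose that $\omega(M)=o(\Delta_1+\Delta_2)$ along a subsequence. Then $\Delta_2=O(\Delta_1)$ along it. In particular $\delta^2=O(\Delta_1)$, which means
$$(h/\lambda)\min(1,h/\lambda)^{2s}=O\big(1/(n\lambda^{\beta+1})\big).$$
Hence $h/\lambda\to0$.

Now choose $\psi$ equal to $1$ near $0$. Then $B(u)=O(h^\beta)=o(\delta)$, so passing from $f$ to $f+u$ changes $B^2$ by $o(\Delta_2)=o(\Delta_1)$. By (5.12), it changes $V$ by $c\tau^\beta(nh)^{-1}(\int K^2+o(1))\asymp\Delta_1$. Thus $\omega(M)\ge c\Delta_1$, a contradiction. □

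**Proof of Corollary 1.** Here $\lambda\asymp\eta$, $V\asymp1/(nh)$, and C(ii) holds for large $n$. In (i), $|B|\asymp h^s$ and $\delta=o(h^s)$. Theorem 3 gives
$$\frac{\omega(B)}{|B|}\asymp\eta^p\min(1,\eta/h)^s,\qquad\frac{\omega(M)}M\asymp\frac{\eta^\beta+w\,\eta^p\min(1,\eta/h)^s}{1+w}.$$
Now apply Theorems 1 and 2.

In (ii), $nh\delta^2\asymp w\eta^{2p}\le1$ and $M\ge c\{1/(nh)+|B|/\sqrt{nh}\}$. Hence $\omega(M)/M\le C(\eta^\beta+\delta\sqrt{nh})$, and Theorem 1 applies. □

**Proof of Theorem 4.** Near $0$ we have $f(x)\asymp|x|^k$ and $m(t)\asymp t^k$. This gives the order of $\lambda$, and shows that C(ii) holds for small $h$. For $h>\lambda$ we have $\rho(h)\asymp\sqrt{h^{k-1}/n}\ge c\lambda^\beta$.

(i) The upper bound follows from (5.11). For $h\ge\epsilon\lambda$, with any fixed $\epsilon>0$, the lower bound follows from Lemma 6(ii). For $h<\epsilon\lambda$, take $u(x)=\lambda^px^s\chi_\lambda(x)$. For large $n$,
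$$|u|\le f,\qquad[u]\le C,\qquad n\int u^2/f\le Cn\lambda^{2\beta+1-k}\le C .$$
For $T=B$ we have $T_0(u)=\mu_sh^s\lambda^p+O(h^\beta)$, since $|\gamma|\le Ch^\beta$. Choose $\epsilon$ small and apply Lemma 5.

(ii) Put $x_n=nh^3$ and $e_n=\{n\max(h,\lambda)^3\}^{-1/2}$. Then $e_n\to0$ and $e_n\ge cn^{-1/2}$. Also $|B|\asymp h^2$ and $M\asymp h^4$. By (i) and (5.13), $\omega(B^2)\asymp h^4e_n$.

Let $u\in\mathcal N-f$. Lemma 1(i) and (5.2), with $t=n^{-1/3}$, give $|u(0)|\le Cn^{-2/3}$. Since $K$ and $K^2$ are even, Taylor's formula for $h\le\lambda$ and (5.11) for $h>\lambda$ give $|\int G_hu|\le C(n^{-2/3}+h^2e_n)$. By (5.12),
$$\omega(V)\le Ch^4(x_n^{-5/3}+e_n/x_n).$$
With (5.13), this proves the upper bound.

Suppose that $\omega(M)=o(h^4(x_n^{-5/3}+e_n))$ along a subsequence. Then (5.13) forces $e_n=O(x_n^{-5/3})$ along it. For a small fixed $d'>0$, the function $n^{-2/3}\chi_{d'}$ is $C$-admissible, because
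$$\int\min(n^{-2/3},n^{-4/3}x^{-2})\,dx\le C/n .$$
By Lemma 5, $\mathcal N$ contains $f+cn^{-2/3}\phi$, where $\phi$ is a fixed bounded function equal to $1$ near $0$. This perturbation changes $B^2$ by $O(n^{-2/3}h^{2+\beta})=o(h^4e_n)$. By (5.12), it changes $V$ by an amount of exact order $h^4x_n^{-5/3}$. This is a contradiction. □

**Proof of Theorem 5.** Choose $h_0\le1$ so that C(ii) holds on $(0,h_0]$. We bound $U_t$ in (5.7) for all $h$ at once, with $G\in\{K,K^2\}$.

Put $t_j=2^jt$ and $\zeta(x)=\sqrt{x\,m(x)/n}$. Let $\xi_j$ be the supremum of $|(F_n-F)(J)|/\zeta(t_j)$ over intervals $J\subset I_{t_j}$. Symmetrization and Doob's inequality for sums of random signs give $E\xi_j\le C$. Since $n\zeta(t_j)\ge2^{j/2}\theta^{-1/2}$, (5.3) gives
$$\Pr\{\xi_j>C(1+\sqrt x+2^{-j/2}\theta^{1/2}x)\}\le e^{-x}.$$
Replace $x$ by $x+2\log(j+2)$ and sum over $j$. It follows that
$$\Xi_t=\sup_{j\ge1}\frac{\xi_j}{\sqrt{\log(j+2)}}+\sqrt n\,|(F_n-F)(I_t)|$$
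satisfies $\|\Xi_t\|_{L_8}\le C\theta$.

On each of the two intervals forming $I_{t_j}\setminus I_{t_{j-1}}$, the supremum of $|G_h|$ and the variation of $G_h$ are at most $Ch^{-1}(1+t_j/h)^{-\beta-1}$. Integration by parts on these intervals gives
$$|U_t|\le C\Xi_t\Big\{\frac{|\gamma|}{\sqrt n}+\sum_{j\ge1}\frac{\sqrt{\log(j+2)}\;\zeta(t_j)}{h(1+t_j/h)^{\beta+1}}\Big\}.$$
We have $2^{1/2}\le\zeta(2x)/\zeta(x)\le2^{(\beta+1)/2}$. So, apart from the logarithm, the terms decrease geometrically on both sides of $t_j\approx\max(h,t)$. The sum is therefore at most $Ch^\beta q(t)^{-1/2}$ if $h\le t$. If $h>t$, it is at most $Ch^\beta q(h)^{-1/2}\sqrt{\log(3+\log_2(h/t))}$. By (5.1), both bounds are at most $C\theta\rho(h)l(h)$, where
$$l(h)=\{\log\log(e^e+h/\lambda)\}^{1/2}.$$

Combine this with (5.7) and Lemmas 3, 4 and 6(i). We obtain a random variable $Y$, not depending on $h$, with $\|Y\|_{L_4}\le C$ and
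$$|T(F^*)-T(f)|\le Y\{\omega_h(T)+\rho(h)l(h)\}\tag{5.14}$$
for all $h$, and for all $T$ of the form (5.5) with $G\in\{K,K^2\}$.

(i) Theorem 3 holds along every sequence $h\le h_0$, and hence uniformly in such $h$. Here $\rho(h)l(h)\le C\delta$. So (5.14) gives $|B^*-B|\le CY\delta$. By (5.14), (5.11) and the identity (5.12) for $F^*$, also $|V^*-V|\le CY\Delta_1$. Thus
$$|M^*-M|\le C(1+Y)^2(\Delta_1+\Delta_2),$$
and Theorem 3 gives (i).

(ii) The upper bound follows from (5.14), Lemma 6(ii) and $l^2(h)=O(\log\log n)$.

For the lower bound we use a standard mixture argument. Since $K$ is not constant, there is a smooth $\psi$, supported in $R^{-1}<|v|<R$ for some $R>1$, with $\int\psi=0$ and $\int K\psi\ne0$. Take $h_1,\dots,h_N$ in $[\lambda^{2/3},\lambda^{1/3}]$, in geometric progression with ratio $R^2$, where $N\asymp\log n$. With $z_n^2=c_1\log\log n$, put
$$u_j=z_n\sqrt{h_j^{k-1}/n}\;\psi(\cdot/h_j),\qquad g_j=f+u_j .$$
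The amplitude of $u_j$ is of order $z_nh_j^\beta q(h_j)^{-1/2}=o(h_j^\beta)$. So for large $n$, each $g_j$ is a density with $[g_j-f]\le1$. Also $n\int u_j^2/f\le Cz_n^2$, which is at most $\log\log n$ if $c_1$ is small.

The $u_j$ have disjoint supports. Hence the $\chi^2$ divergence of the average of the laws of the sample under $g_1,\dots,g_N$ from its law under $f$ is at most $N^{-1}e^{Cz_n^2}$. This tends to zero for small $c_1$.

By (5.11), $|B(g_j;h_j)-B(f;h_j)|\ge2c_2z_n\omega_{h_j}(B)$ for some $c_2>0$. So on the event $\{\mathcal D(\hat B,f)<c_2z_n\}$ we have $\mathcal D(\hat B,g_j)\ge c_2z_n$ for every $j$. Either this event has probability at most $1/2$ under $f$, or it has probability at least $1/2-o(1)$ under some $g_j$. In both cases the assertion follows. □
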